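# Aggregation Beats Model Selection in Density Ratio Estimation: A Dimension-Free Rate Exponent under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear aggregation of density ratio estimators outperforms cross-validation in experiments, but its analysis so far only compares it with the best single model. We prove that aggregation can remove the dimension from the exponent of the convergence rate. Consider two densities on the $d$-dimensional torus that are bounded away from zero and have mixed Hölder smoothness $s>0$. We train standard Gaussian-kernel estimators, with a smooth strictly proper convex loss, on a grid of $O(\log^d n)$ coordinate-wise bandwidths. Their validated linear aggregate has Bregman error $n^{-2s/(2s+1)}$, which is the minimax rate, and needs no knowledge of $s$. On the same class, every selection of bandwidths and of a regularization parameter bounded below by a fixed power of $1/n$ has worst-case error at least $n^{-2s/(2s+d)}$. So does every convex combination of the models on the grid. All bounds are for fixed $d$ and large $n$, up to powers of $\log n$.

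## 1 Introduction

In density ratio estimation (DRE), one observes independent samples from two densities $p$ and $q$ and estimates $\beta=p/q$. The usual estimators minimize a regularized classification loss, and their accuracy depends strongly on hyperparameters. One therefore trains many models, keeps one and discards the rest.

Gruber et al. (2026) propose to keep all of them and to fit a linear combination. They report that this beats cross-validation, Bayesian model averaging and the Super Learner. They also observe that it can recover ratios that no single model represents, and that it is more robust as the dimension grows. Their analysis, however, passes through the comparison with the best single model (their Eq. 7). The rate in their Theorem 1 is thus one that a well-chosen single model already has. This leaves open the question behind the method: how much more accurate than every single model can an aggregate be?

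We show that the gain can be the whole difference between a $d$-dimensional and a one-dimensional rate. Under mixed smoothness $s$, aggregation reaches error $\epsilon$ with about $\epsilon^{-1-1/(2s)}$ observations. Selection needs at least about $\epsilon^{-1-d/(2s)}$, even if an oracle makes the choice. The individual models are ordinary Gaussian-kernel estimators and are trained separately from one another.

The contributions are as follows.

- For periodic densities that are bounded below and have mixed Hölder smoothness, linear aggregation over a fixed bandwidth grid is minimax-optimal up to logarithms, simultaneously for all $s>0$ (Theorem 1). This covers KuLSIF and the exponential, square and logistic losses. No product structure of the densities is needed.
- On the same class, selection among all bandwidth vectors and all regularization parameters $\lambda\ge n^{-A}$ suffers the curse of dimensionality. So does convex averaging over the grid, so negative weights are necessary (Theorem 2).
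- The same algorithm adapts to unknown graphical structure (Corollary 1). After a preprocessing step, it gives interior error bounds for non-periodic densities (Corollary 2).

## 2 Background

Many DRE methods minimize a Bregman divergence (Sugiyama et al., 2012),
$$B_F(\beta,\widehat\beta)=\int\big[F(\beta)-F(\widehat\beta)-F'(\widehat\beta)(\beta-\widehat\beta)\big]\,q\,dx .$$
Menon & Ong (2016) identify such divergences with excess classification risks. Let $\ell_+$ and $\ell_-$ be the losses for points drawn from $p_+:=p$ and $p_-:=q$. Let the link $g$ be such that $g^{-1}(t)$ minimizes $t\ell_++\ell_-$, and put $f^*=g^{-1}(\beta)$. For $F(t)=-\min_v\,(t\ell_+(v)+\ell_-(v))$,
$$\mathcal E(f):=\sum_\pm\int\big(\ell_\pm(f)-\ell_\pm(f^*)\big)\,p_\pm\,dx=B_F(\beta,g(f))\tag{1}$$
whenever $f$ takes values in the domain $J$ of $g$.

**Example 1.** The four methods studied by Gruber et al. (2026) are the following.

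| Method | $\ell_+(v)$ | $\ell_-(v)$ | $g(v)$ | $J$ |
|---|---|---|---|---|
| KuLSIF | $-v$ | $v^2/2$ | $v$ | $(0,\infty)$ |
| Exp | $e^{-v}$ | $e^{v}$ | $e^{2v}$ | $\mathbb R$ |
| SQ | $(1-v)^2$ | $(1+v)^2$ | $(1+v)/(1-v)$ | $(-1,1)$ |
| LR | $\log(1+e^{-v})$ | $\log(1+e^{v})$ | $e^v$ | $\mathbb R$ |

## 3 Related Work

Aggregation theory determines the price of competing with the best linear combination of given models (Tsybakov, 2003; Rigollet & Tsybakov, 2007). It does not say how good that combination is. For quadratic problems, combining regularization levels of one kernel yields better spectral filters and can remove saturation (Bach, 2020; Kindermann, 2026; see also Lu et al., 2026). In DRE, Zellinger et al. (2023) obtain adaptive rates by selecting the regularization parameter.

For least squares with Gaussian kernels and coordinate-wise bandwidths, Hang & Steinwart (2018) prove the rate $(\log n)^{d+1}n^{-2s/(2s+d)}$, where $s$ is the harmonic mean of the directional smoothness indices. Rates with dimension-free exponents are known for other estimators, under mixed smoothness (Suzuki, 2019) and for graphical models (Vandermeulen et al., 2024). The rate in Theorem 1 is therefore familiar. What is new is that the span of an ordinary hyperparameter sweep attains it, while its convex hull cannot.

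The closest idea is the sparse grid combination technique (Smolyak, 1963; Griebel et al., 1992). Our comparison weights are its extrapolated form (Bungartz et al., 1994), and fitting the weights to data corresponds to the optimised combination technique (Garcke, 2006; Hegland et al., 2007). Those works show that the technique is exact for commuting projections and that it can break down in regression. Convergence results exist for linear operator equations and difference schemes (Reisinger, 2013; Griebel & Harbrecht, 2014). We need, and prove, a mixed regularity estimate for nonlinear kernel estimators under non-product distributions. It uses equivalent kernels in the sense of Silverman (1984), and the frozen-coefficient and continuity methods of elliptic theory.

## 4 Problem

**Notation.** Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $f[\omega]$, $\omega\in2\pi\mathbb Z^d$, for the Fourier coefficients of a function or measure. For a bandwidth vector $h\in(0,\infty)^d$, products such as $h\omega$ are coordinate-wise, and $v_h=\prod_jh_j$. The periodic Gaussian kernel and its reproducing kernel Hilbert space $\mathcal H_h$ are given by
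$$\kappa_h(x)=\sum_{z\in\mathbb Z^d}\prod_{j=1}^d\frac{e^{-(x_j-z_j)^2/(4h_j^2)}}{\sqrt{4\pi}\,h_j},\qquad \kappa_h[\omega]=e^{-|h\omega|^2},\qquad \|f\|_{\mathcal H_h}^2=\sum_\omega e^{|h\omega|^2}|f[\omega]|^2 .$$

We observe $2n$ independent points from each density. The first $n$ form the training measures $\widehat P_\pm$, and the others form the validation measures $\widetilde P_\pm$. The candidate models are
$$\widehat f_{h,\lambda}=\arg\min_{f\in\mathcal H_h}\ \sum_\pm\int\ell_\pm(f)\,d\widehat P_\pm+\frac\lambda2\|f\|_{\mathcal H_h}^2 .\tag{2}$$
We call the numbers $1,\frac12,\frac14,\dots$ *dyadic*. A vector is dyadic if all its entries are.

**Problem.** Determine the errors attainable by selecting one of the models (2), by averaging them and by combining them linearly.

## 5 Approach

We use $\lambda=1/n$ and the grid
$$\mathcal D_n=\big\{h\text{ dyadic}:\ nv_h\ge e^{\sqrt{\log n}}\big\},\qquad K:=|\mathcal D_n|\le(1+\log_2n)^d .$$
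Fix increasing compact intervals $I_n\subset J$ whose interiors exhaust $J$. They must grow slowly enough that, for large $n$ and all $v\in I_n$,
$$|v|\le\log n,\qquad|\ell_\pm'(v)|\le\log n,\qquad\ell_+''(v)+\ell_-''(v)\ge1/\log n.\tag{3}$$
The choice depends only on the loss. In Example 1 one can take $I_n=g^{-1}\big([(\log n)^{-1/2},(\log n)^{1/2}]\big)$.

---

**Algorithm 1** Aggregation over bandwidths

**Input:** Training and validation samples from $p$ and $q$.

**Step 1:** Train $\widehat f_h:=\widehat f_{h,1/n}$ for each $h\in\mathcal D_n$.

**Step 2:** Let $\widehat f$ minimize $\sum_\pm\int\ell_\pm(f)\,d\widetilde P_\pm$ over all $f=\sum_h\alpha_h\widehat f_h$, $\alpha\in\mathbb R^K$, with values in $I_n$.

**Return:** $\widehat\beta=g(\widehat f)$, or $\widehat\beta=1$ if Step 2 is infeasible.

---

Step 2 is a convex problem in $K$ variables. Gruber et al. (2026) instead regress the labels $\pm1$ on the classifiers. For SQ, and on validation data as in their experiments, this is Step 2 without the range constraint. For the other losses the conditional mean of the label is not $f^*$, so we minimize the loss itself. We use none of their results.

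**Relation to model selection.** A single Gaussian kernel that resolves fine detail along each axis also resolves it in all mixed directions, and it pays the corresponding variance. A signed combination can take the detail along each axis from a different model and subtract what was counted twice. This requires the errors of the models to cancel. Cancellation is not automatic, because each model solves its own nonlinear problem in which the densities couple all coordinates. Our main step shows that the population solution has mixed smoothness $s$ jointly in the $d$ pairs $(x_j,h_j)$ of location and bandwidth.

## 6 Results

### 6.1 Aggregation

**Assumption 1** (loss). *The losses $\ell_\pm:\mathbb R\to\mathbb R$ are convex and $C^\infty$, with $\ell_+''+\ell_-''>0$. The link $g$ is an increasing $C^\infty$ diffeomorphism from an open interval $J$ onto $(0,\infty)$, and $g\ell_+'+\ell_-'=0$ on $J$.*

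All methods in Example 1 satisfy this assumption. Write $s=k+\gamma$ with $k\in\mathbb N_0$ and $0<\gamma\le1$, and let $\Delta_{j,t}u(x)=u(x+te_j)-u(x)$. The mixed Hölder norm is
$$\|u\|_{\mathrm{mix}}=\sup\Big|\Big(\prod_{j\in S}|t_j|^{-\gamma}\Delta_{j,t_j}\Big)\partial^{\mathbf a}u(x)\Big| .$$
The supremum runs over all $x$, $\mathbf a\in\{0,\dots,k\}^d$, $S\subset\{1,\dots,d\}$ and $t_j\ne0$. The derivatives are required to be continuous.

**Assumption 2** (mixed smoothness). *For some $s>0$ and $L>1$, the densities on $\mathbb T^d$ satisfy $p,q\ge1/L$ and $\|p\|_{\mathrm{mix}},\|q\|_{\mathrm{mix}}\le L$.*

We denote the class of such pairs by $\mathcal P(s,L)$.

**Theorem 1.** *Let Assumption 1 hold. For every $s>0$ and $L>1$ there are $C$ and $n_0$ with the following property. For all $n\ge n_0$ and all $(p,q)\in\mathcal P(s,L)$, Algorithm 1 satisfies*
$$B_F(\beta,\widehat\beta)\le(\log n)^C\,n^{-\frac{2s}{2s+1}}$$
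*with probability at least $1-1/n$.*

**Remark 1.** The algorithm uses neither $s$ nor $L$, and the exponent is minimax-optimal. To see this, take $q=1$ and let $p$ depend on $x_1$ only. After clipping $\widehat\beta$ to $[1/L,L]$, its squared $L^2$ error is at most a constant times $B_F(\beta,\widehat\beta)$. In univariate density estimation, every estimator has squared $L^2$ error at least $cn^{-2s/(2s+1)}$, with probability bounded away from zero, for some small $s$-Hölder perturbation of the uniform density (see Tsybakov, 2009, Chapter 2).

### 6.2 Selection and averaging

**Theorem 2.** *Let Assumption 1 hold. For every $s>0$, $L>1$ and $A\ge1$ there are $C$ and $n_0$ with the following property. For each $n\ge n_0$ there is a pair $(p,q)\in\mathcal P(s,L)$ such that, with probability at least $1-1/n$,*
$$\mathcal E(f)\ge(\log n)^{-C}\,n^{-\frac{2s}{2s+d}}$$
*holds simultaneously for*

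1. *every $f=\widehat f_{h,\lambda}$ with $h\in(0,\infty)^d$ and $\lambda\ge n^{-A}$;*
2. *every $f=\sum_h\pi_h\widehat f_h$ and every $f=g^{-1}\big(\sum_h\pi_h\,g(\widehat f_h)\big)$, where $\pi$ is a probability vector on $\mathcal D_n$.*

**Remark 2.** The bound is simultaneous, so $h$, $\lambda$ and $\pi$ may depend on the data and on the true densities. Part 1 covers cross-validation, including refitting on the full sample (replace $n$ by $2n$). Part 2 covers uniform averaging, Bayesian model averaging and the convex Super Learner (van der Laan et al., 2007), applied to the models of Algorithm 1. In the hard pair, $q$ is uniform and $p$ is a sum of univariate functions.

### 6.3 Consequences

Both corollaries are under Assumption 1.

**Corollary 1** (unknown graphical structure). *Suppose that each of $p$ and $q$ has the form $\prod_{|S|=d_0}\psi_S(x_S)$. Let the factors be periodic and at least $1/L$, with ordinary Hölder norm of order $s_0$ at most $L$. Then, for large $n$ and with probability at least $1-1/n$,*
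$$B_F(\beta,\widehat\beta)\le(\log n)^Cn^{-\frac{2s_0}{2s_0+d_0}} .$$

Thus the size of the interactions replaces the dimension, although neither that size nor the graph is given to the algorithm.

For data on $\mathbb R^d$, let $X_0=[\frac14,\frac34]^d$. Fix a smooth product cutoff $0\le\chi\le1$ that has compact support in $(0,1)^d$ and equals one on $X_0$. Fix also a smooth density $u_0$ on $\mathbb T^d$ that vanishes exactly on $X_0$. Keep each observation $x$ with probability $\chi(x)$, and otherwise replace it by an independent draw from $u_0$.

**Corollary 2** (non-periodic densities). *Let $p$ and $q$ be densities on $\mathbb R^d$ that satisfy the bounds of Assumption 2 on $[0,1]^d$. After this preprocessing, the bound of Theorem 1 holds for the Bregman error integrated over $X_0$.*

## 7 Conclusion

Under mixed smoothness, the span of a standard bandwidth sweep contains an estimator that is minimax-optimal up to logarithms, and validation finds one. Selecting or averaging the same models gives an exponent that tends to zero with the dimension.

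The result is asymptotic for fixed $d$. The number of models, the power of the logarithm and the threshold $n_0$ all depend on $d$, so we make no quantitative claim about the 50-dimensional experiments of Gruber et al. (2026). Our proof also uses the smoothness of both densities, and not only that of their ratio.

## A Proof of Theorem 1

**Sketch of the proof:**

- We rewrite the optimality condition of (2) as a fixed-point equation. This controls the sampling error of each model in the supremum norm (Lemmas 1–3).
- We solve the population equation for all small bandwidths at once, in a mixed Hölder algebra of functions of $(x,h)$ (Lemmas 4 and 5).
- Sparse extrapolation to $h=0$ produces an accurate element of the span (Lemma 6), and validation does nearly as well.

Throughout, $n$ is large, $\Lambda=\log n$ and $\tau_h=(nv_h)^{-1/2}$. Positive constants $c,C$ may change from line to line. They depend only on $d,s,L$, the loss and, in Appendix B, on $A$. Several small parameters will be of size $\Lambda^{-\Gamma}$. An exponent $C$ never depends on a $\Gamma$ that is still to be chosen, although the threshold for $n$ may. In this appendix $\lambda=1/n$.

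### A.1 The fixed-point equation

Let $w=\sum_\pm p_\pm\ell_\pm''(f^*)$. Fix a compact interval $W\subset(0,\infty)$ that contains $1$ and all values that $w$ can take when $1/L\le p_\pm\le L$. For $t\in W$, let $G_t$ be the function on $\mathbb R^d$ with Fourier transform
$$m_t(\xi)=\big(t+\lambda e^{|\xi|^2}\big)^{-1}.$$
Let $G_{t,h}$ be the periodization of $v_h^{-1}G_t(\cdot/h)$. Then $G_{t,h}[\omega]=m_t(h\omega)$ and $\int G_t=1/(t+\lambda)$.

**Lemma 1.** *For each $r\in\mathbb N$ there is $C_r$ such that $|\partial_t^i\partial_y^{\mathbf a}G_t(y)|\le\Lambda^{C_r}(1+|y|)^{-r}$ for all $t\in W$ and $i,|\mathbf a|\le r$.*

*Proof.* Put $z=\lambda e^{|\xi|^2}$. Each $\xi$-derivative of $\xi^{\mathbf a}\partial_t^im_t$ is a finite sum of polynomials in $\xi$ times terms $z^j(t+z)^{-i-j-1}$. It is therefore bounded by $C(1+|\xi|)^C/(1+z)$. Since $z\ge e^{|\xi|^2/2}$ when $|\xi|^2\ge2\Lambda$, its $L^1$ norm is at most $\Lambda^C$. Fourier inversion gives the claim. ∎

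For probability measures $\mu_\pm$, let $f_\mu$ minimize (2) with $\mu_\pm$ in place of $\widehat P_\pm$. It exists and is unique by strong convexity. Write $f_h$ for the population solution, which corresponds to $\mu_\pm=p_\pm dx$. The optimality condition is $\lambda f_\mu=-\kappa_h*\sum_\pm\ell_\pm'(f_\mu)\mu_\pm$. Comparing Fourier coefficients gives, for every $t\in W$,
$$f_\mu=G_{t,h}*\Big(tf_\mu-\sum_\pm\ell_\pm'(f_\mu)\mu_\pm\Big).\tag{4}$$

We evaluate (4) at $x$ with $t=w(x)$. Put
$$\nu_\pm=\mu_\pm-p_\pm dx,\qquad(\mathsf G\nu)(x)=(G_{w(x),h}*\nu)(x),\qquad\mathcal N(u)=\sum_\pm p_\pm\ell_\pm'(f^*+u)-wu .$$
Then $u=f_\mu-f^*$ satisfies
$$u=b+T(u)-\mathsf G\Big(\sum_\pm\ell_\pm'(f_\mu)\nu_\pm\Big),\tag{5}$$
where
$$b(x)=w(x)\int_{\mathbb R^d}G_{w(x)}(y)\,\big[f^*(x-hy)-f^*(x)\big]\,dy-\frac{\lambda f^*(x)}{w(x)+\lambda},$$
$$T(u)(x)=\int_{\mathbb R^d}G_{w(x)}(y)\,\Big[\big(w(x)-w(x-hy)\big)u(x-hy)-\mathcal N(u)(x-hy)\Big]\,dy .$$
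Assumption 1 gives $\mathcal N(0)=0$. With $u_\vartheta=u'+\vartheta(u-u')$, we also have
$$\mathcal N(u)-\mathcal N(u')=(u-u')\int_0^1\!\!\int_0^1u_\vartheta\sum_\pm p_\pm\ell_\pm'''(f^*+\vartheta'u_\vartheta)\,d\vartheta'\,d\vartheta.\tag{6}$$

### A.2 The sampling error

Write $[\varphi]_h=\max\{\|\varphi\|_\infty,\max_j\|h_j\partial_j\varphi\|_\infty\}$.

**Lemma 2.** *There is $\Gamma_0$ with the following property. Let $h$ and $\varepsilon\in[1/n,\Lambda^{-\Gamma_0}]$ be dyadic, and let $p_\pm$ be continuous densities with values in $[1/L,L]$. Partition $\mathbb T^d$ into cells $Q$ with sides $\varepsilon h_j$, and assume*
$$|p_\pm(x)-p_\pm(x-hy)|\le\varepsilon(1+|y|)\quad\text{for all }x,y,\tag{7}$$
$$|\nu_\pm(Q)|\le\varepsilon|Q|\quad\text{for all cells }Q.\tag{8}$$
*Put $\psi=-\sum_\pm\ell_\pm'(f_h)\nu_\pm$ and $\delta=\sup_{t\in W}[G_{t,h}*\psi]_h$. Then*
$$\|f_\mu-f^*\|_\infty\le\Lambda^C\varepsilon,\qquad\|f_\mu-f_h-\mathsf G\psi\|_\infty\le\Lambda^C\varepsilon\delta\le\delta .$$

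*Proof.* By Lemma 1, each $H\in\{G_{t,h},\,h_j\partial_jG_{t,h}\}$ satisfies
$$\sum_Q|Q|\sup_{x'\in Q}|H(x-x')|\le\Lambda^C .$$
By (8), the measures $\mu_\pm$ and $|\nu_\pm|$ give each cell mass at most $C|Q|$. Hence
$$[G_{t,h}*\varphi]_h+[G_{t,h}*(\varphi\mu_\pm)]_h\le\Lambda^C\|\varphi\|_\infty,\qquad\|G_{t,h}*(\varphi\nu_\pm)\|_\infty\le\Lambda^C\varepsilon[\varphi]_h.\tag{9}$$
For the second bound, replace the integrand on each cell by its value at the centre. The constant part is controlled by (8). The remainder is controlled by the mean value theorem, since the cell has sides $\varepsilon h_j$.

The functions $f^*$ and $w$ satisfy (7) with $C\varepsilon$ in place of $\varepsilon$. Lemma 1 and (6) therefore give $\|b\|_\infty\le\Lambda^C\varepsilon$ and, for $\|u\|_\infty,\|u'\|_\infty\le1$,
$$\|T(u)-T(u')\|_\infty\le\Lambda^C\big(\varepsilon+\|u\|_\infty+\|u'\|_\infty\big)\|u-u'\|_\infty.\tag{10}$$

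*First bound.* Suppose that $u=f_\mu-f^*$ has $\|u\|_\infty\le1$. Then (4) with $t=1$ and (9) give $[f_\mu]_h\le\Lambda^C$. By (5), (9) and (10), there is $C_0\ge1$ with
$$\|u\|_\infty\le\Lambda^{C_0}\big(\varepsilon+\|u\|_\infty^2\big).$$
If $\Gamma_0>2C_0$, this excludes the value $\|u\|_\infty=2\Lambda^{C_0}\varepsilon$.

Now replace $p_\pm$ by $1-\vartheta+\vartheta p_\pm$ and $\mu_\pm$ by $(1-\vartheta)dx+\vartheta\mu_\pm$, for $0\le\vartheta\le1$. All hypotheses remain true. By strong convexity, $f_\mu$ depends continuously on $\vartheta$ in $\mathcal H_h$, so $\|u\|_\infty$ is continuous in $\vartheta$. At $\vartheta=0$, the minimizer is the constant $v$ that solves $\ell_+'(v)+\ell_-'(v)+\lambda v=0$. Thus $\|u\|_\infty\le C\lambda<2\Lambda^{C_0}\varepsilon$ there. The norm cannot cross the excluded value, so it is still below it at $\vartheta=1$. Taking $\nu_\pm=0$ gives the same bound for $f_h$.

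*Second bound.* Let $v=f_\mu-f_h$ and $\varphi_\pm=\ell_\pm'(f_\mu)-\ell_\pm'(f_h)$. Subtracting the two instances of (4) with $t=1$ gives
$$v=G_{1,h}*\Big(v-\sum_\pm\varphi_\pm\mu_\pm+\psi\Big).$$
Thus $[v]_h\le\Lambda^C\|v\|_\infty+\delta$. The chain rule and $[f_h]_h\le\Lambda^C$ then give $[\varphi_\pm]_h\le\Lambda^C(\|v\|_\infty+\delta)$. Subtracting the two instances of (5), and using (9) and (10), we obtain
$$\|v-\mathsf G\psi\|_\infty\le\Lambda^C\varepsilon\,(\|v\|_\infty+\delta).$$
Since $\|\mathsf G\psi\|_\infty\le\delta$, a sufficiently large $\Gamma_0$ gives first $\|v\|_\infty\le3\delta$ and then the claim. ∎

**Lemma 3.** *Fix $\Gamma$. Let $h\in\mathcal D_n$, let $\varepsilon\ge\Lambda^{-\Gamma}$ be dyadic, and let $\nu_\pm=\widehat P_\pm-p_\pm dx$ with $p_\pm\le L$. Let $\varphi_\pm$ be deterministic bounded functions. With probability at least $1-n^{-3}$, all cells satisfy $|\nu_\pm(Q)|\le\varepsilon|Q|/2$, and*
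$$\sup_{t\in W}\,[G_{t,h}*(\varphi_\pm\nu_\pm)]_h\le\Lambda^C\tau_h\|\varphi_\pm\|_\infty .$$

*Proof.* There are at most $n$ cells. By Bernstein's inequality, each fails with probability at most $2\exp(-c\varepsilon^{d+2}nv_h)$. This is smaller than every power of $1/n$, because $nv_h\ge e^{\sqrt\Lambda}$.

For the second claim, assume $\|\varphi_\pm\|_\infty\le1$. At fixed $(t,x)$, the convolution and its scaled derivatives are centred averages of $n$ independent variables. By Lemma 1, the absolute values and the variances of these variables are at most $\Lambda^C/v_h$. The averages are $n^3$-Lipschitz in $(t,x)$. Bernstein's inequality on a net of mesh $n^{-4}$ gives the bound $\Lambda^C(\tau_h+\tau_h^2)$, and $\tau_h\le1$. ∎

### A.3 Mixed smoothness in location and bandwidth

Let $0<\rho\le1$ and $U=\mathbb R\times(-\rho,\rho)$. An *elementary functional* on $U$ is a map of one of the forms
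$$\varphi\mapsto\rho^{|\mathbf a|}\partial^{\mathbf a}\varphi(z),\qquad\varphi\mapsto\rho^{|\mathbf a|+\gamma}\,\frac{\partial^{\mathbf a}\varphi(z)-\partial^{\mathbf a}\varphi(z')}{|z-z'|^\gamma},\qquad\mathbf a\in\mathbb N_0^2,\ |\mathbf a|\le k .$$
We regard $u(x,h)$ as a function of the $d$ blocks $z_j=(x_j,h_j)\in U$. Let $\mathcal A$ consist of the functions whose mixed derivatives of order at most $k$ in each block are continuous and for which
$$\|u\|_{\mathcal A}:=\sup|(\phi_1\otimes\dots\otimes\phi_d)u|<\infty .$$
The supremum is over elementary functionals $\phi_j$. This is a Banach space. Its norm dominates the supremum norm and satisfies Minkowski's integral inequality.

**Lemma 4.** *Let $S_yu(x,h)=u(x-hy,h)$ and $r=(k+1)d$. The following bounds hold with constants independent of $\rho$.*

- *(a) $\|uv\|_{\mathcal A}\le C\|u\|_{\mathcal A}\|v\|_{\mathcal A}$.*
- *(b) If $u$ takes values in a compact interval $I$ and $\Phi$ is smooth on $I$, then $\|\Phi(u)\|_{\mathcal A}\le C\|\Phi\|_{C^r(I)}(1+\|u\|_{\mathcal A})^r$.*
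- *(c) $\|S_yu\|_{\mathcal A}\le C(1+|y|)^{sd}\|u\|_{\mathcal A}$.*
- *(d) If $\varphi$ depends only on $x$, then $\|\varphi\|_{\mathcal A}\le\|\varphi\|_{\mathrm{mix}}$, with equality for $\rho=1$. Moreover, $\|S_y\varphi-\varphi\|_{\mathcal A}\le C\rho^\gamma(1+|y|)^{sd}\|\varphi\|_{\mathrm{mix}}$.*

*Proof.* (a) By the product rules for derivatives and differences, $\phi(uv)$ is a sum of at most $2^{k+1}$ products $\phi'(u)\phi''(v)$ of elementary functionals. Apply this in each block.

(b) Apply $\phi_1$, and use the chain rule and the integral mean value theorem. The result is a bounded number of averages of terms $\Phi^{(i)}(\bar u)\prod_l\phi'_l(u)$. Here $i\le k+1$, the product has at most $k+1$ factors, and $\bar u$ is a convex combination of $u(z,\cdot)$ and $u(z',\cdot)$. As functions of the other blocks, $\bar u$ and the $\phi'_l(u)$ have norm at most $\|u\|_{\mathcal A}$. Conclude by (a) and induction on the number of blocks.

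(c) The map $S_y$ acts separately on each block, through the linear shear $(x_j,h_j)\mapsto(x_j-h_jy_j,h_j)$ of $U$. An elementary functional composed with this shear is a linear combination of elementary functionals. The absolute sum of the coefficients is at most $C(1+|y_j|)^s$. Multiply over $j$.

(d) The first statement follows from the definitions. For the second, note that $|S_y\varphi-\varphi|\le\|\varphi\|_{\mathrm{mix}}\sum_j(\rho|y_j|)^\gamma$. Every tensor functional other than a point evaluation carries a factor at most $\rho^\gamma$ relative to the same functional with $\rho=1$. For those, apply (c) with $\rho=1$. ∎

Part (c) is the reason for using these blocks. Convolution at bandwidth $h$ is an average of the maps $S_y$. It therefore preserves mixed smoothness in $(x,h)$ even when the convolution kernel is not a product.

**Lemma 5.** *There is $\Gamma_1$ with the following property. Let $\rho\in[\frac12\Lambda^{-\Gamma_1},\Lambda^{-\Gamma_1}]$ and $\varepsilon\in[dL\rho^\gamma,2dL\rho^\gamma]$ be dyadic, and let $(p,q)\in\mathcal P(s,L)$. Then $\varepsilon\le\Lambda^{-\Gamma_0}$, and (7) holds for all $h\in(0,\rho)^d$. Moreover, there is $u\in\mathcal A$ with $\|u\|_{\mathcal A}\le1$ and $\|u(\cdot,0)\|_\infty\le C/n$ such that*
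$$f_h=f^*+u(\cdot,h)\qquad\text{for every dyadic }h\in(0,\rho)^d .$$

*Proof.* Condition (7) follows from $|p_\pm(x)-p_\pm(x-hy)|\le L\sum_j(\rho|y_j|)^\gamma$. The bound on $\varepsilon$ holds for large $\Gamma_1$.

The formulas for $b$ and $T$ make sense for all $h\in(-\rho,\rho)^d$. Lemma 4(a,b) with $\rho=1$ gives $\|f^*\|_{\mathrm{mix}},\|w\|_{\mathrm{mix}}\le C$. Lemmas 1 and 4(b) then give
$$\|G_{w(\cdot)}(y)\|_{\mathcal A}\le\Lambda^C(1+|y|)^{-2sd-d-1}.$$
We apply Lemma 4 and (6) under the integral signs. This yields $\|b\|_{\mathcal A}\le\Lambda^C\rho^\gamma$ and, on the unit ball of $\mathcal A$,
$$\|T(u)-T(u')\|_{\mathcal A}\le\Lambda^C\big(\rho^\gamma+\|u\|_{\mathcal A}+\|u'\|_{\mathcal A}\big)\|u-u'\|_{\mathcal A}.$$
For large $\Gamma_1$, the map $u\mapsto b+T(u)$ is thus a contraction of the ball of radius $2\Lambda^C\rho^\gamma=o(1)$. Let $u$ be its fixed point.

Fix a dyadic $h\in(0,\rho)^d$. By (5) and Lemma 2 with $\nu_\pm=0$, the function $f_h-f^*$ solves the same equation as $u(\cdot,h)$. Both have supremum norm at most $\Lambda^C\varepsilon$. For large $\Gamma_1$ they coincide by (10).

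At $h=0$ the equation reads $(w+\lambda)u+\mathcal N(u)=-\lambda f^*$. Since $|\mathcal N(u)|\le Cu^2=o(|u|)$, we get $|u(x,0)|\le C\lambda$. ∎

### A.4 Extrapolation and validation

From now on, $\Gamma_1$, $\rho$ and $\varepsilon$ are fixed as in Lemma 5.

**Lemma 6.** *There are deterministic weights $(\alpha_h^*)_{h\in\mathcal D_n}$ such that, for every pair in $\mathcal P(s,L)$, the function $\bar f=\sum_h\alpha_h^*\widehat f_h$ satisfies $\|\bar f-f^*\|_\infty\le\Lambda^Cn^{-s/(2s+1)}$ with probability at least $1-n^{-2}$.*

*Proof.* Choose Lagrange weights $c_1,\dots,c_{k+1}$ such that $\sum_ic_iP(2^{-i})=P(0)$ for all polynomials $P$ of degree at most $k$. For a function $\varphi$ of one bandwidth, define
$$E_l\varphi=\sum_{i=1}^{k+1}c_i\,\varphi(\rho2^{-l-i}),\qquad D_0=E_0,\qquad D_l=E_l-E_{l-1}\quad(l\ge1).$$
For $l\ge1$, the functional $D_l$ annihilates the Taylor polynomial of $\varphi$ of degree $k$ at zero. The Taylor remainder at $t$ is $\varphi(t)-\varphi(0)$ if $k=0$. Otherwise it is
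$$\frac{t^k}{(k-1)!}\int_0^1(1-\vartheta)^{k-1}\big[\varphi^{(k)}(\vartheta t)-\varphi^{(k)}(0)\big]\,d\vartheta .$$
Hence $D_l$, acting in $h_j$ at fixed $x_j$, is a signed mixture of elementary functionals with total weight at most $C2^{-sl}$. This also holds for $l=0$.

For $\mathbf l\in\mathbb N_0^d$, let $D_{\mathbf l}=D_{l_1}\otimes\dots\otimes D_{l_d}$. The function $u$ of Lemma 5 then satisfies
$$|D_{\mathbf l}\,u(x,\cdot)|\le C2^{-s|\mathbf l|_1}.$$
The sum of the $D_{\mathbf l}$ over $\{0,\dots,l\}^d$ is $E_l^{\otimes d}$. By continuity of $u$, it follows that $\sum_{\mathbf l}D_{\mathbf l}\,u(x,\cdot)=u(x,0)$.

Let $m=\lceil(\log_2n)/(2s+1)\rceil$, and define the weights by
$$\sum_h\alpha_h^*\,\varphi(h)=\sum_{|\mathbf l|_1\le m}D_{\mathbf l}\,\varphi .$$
They satisfy $\sum_h\alpha_h^*=1$ and $\sum_h|\alpha_h^*|\le Cm^d$. Each bandwidth that occurs is dyadic, lies in $(0,\rho)^d$ and has $v_h\ge c\rho^d2^{-m}$. In particular, it belongs to $\mathcal D_n$. Summing the omitted terms gives
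$$\Big\|\sum_h\alpha_h^*f_h-f^*\Big\|_\infty\le Cm^{d-1}2^{-sm}+C/n .$$

Finally, apply Lemma 3 with $\varphi_\pm=\ell_\pm'(f_h)$, and then Lemma 2. With probability at least $1-Kn^{-3}$, every bandwidth that occurs satisfies
$$\|\widehat f_h-f_h\|_\infty\le2\delta\le\Lambda^C\tau_h\le\Lambda^C(2^m/n)^{1/2}.$$
The triangle inequality and the choice of $m$ complete the proof. ∎

*Proof of Theorem 1.* Condition on a training sample for which Lemma 6 holds, and let $\mathcal F$ be the feasible set of Step 2. The values of $f^*$ lie in a fixed compact subset of $J$. Hence $f^*$ and $\bar f$ take values in $I_n$, and $\bar f\in\mathcal F$.

The set $\mathcal F$ is compact and lies in a supremum-norm ball of radius $\Lambda$, in a space of dimension at most $K$. It therefore has a $1/n$-net with at most $(3n\Lambda)^K$ elements.

For $f\in\mathcal F$, the validation excess risk $\widetilde{\mathcal E}(f)$ is an average of $n$ independent copies of
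$$Z=\sum_\pm\big[\ell_\pm(f(X_\pm))-\ell_\pm(f^*(X_\pm))\big],\qquad X_\pm\sim p_\pm .$$
By (3), we have $|Z|\le4\Lambda^2$ and $\mathcal E(f)\ge\|f-f^*\|_2^2/(2L\Lambda)$. Consequently,
$$\mathbb EZ^2\le4L\Lambda^2\|f-f^*\|_2^2\le8L^2\Lambda^3\mathcal E(f).$$
Apply Bernstein's inequality on the net, and use that both risks are $2\Lambda$-Lipschitz on $\mathcal F$. With probability at least $1-n^{-2}$,
$$|\widetilde{\mathcal E}(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+CK\Lambda^4/n\qquad\text{for all }f\in\mathcal F .$$
Thus $\mathcal E(\widehat f)\le3\mathcal E(\bar f)+CK\Lambda^4/n$. Taylor's formula gives $\mathcal E(\bar f)\le C\|\bar f-f^*\|_\infty^2$. Lemma 6 and (1) now give the theorem. ∎

## B Proof of Theorem 2

**Sketch of the proof:**

- We place one high frequency on each coordinate axis.
- A single model that recovers all of them must have all its bandwidths small. Its optimality condition then forces it to reproduce $d$-dimensional noise.
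- The models on the grid are close to linear filters with nonnegative multipliers, so convex weights cannot cancel this noise.

Let $\Gamma\ge1$ be a constant, chosen in Section B.1. Let $R$ be the smallest element of $2\pi\mathbb N$ with $R\ge\Lambda^\Gamma n^{1/(2s+d)}$. Define
$$a=R^{-s}/\Lambda,\qquad q=1,\qquad p(x)=1+a\sum_{j=1}^d\cos(Rx_j).$$
Since $\|p-1\|_{\mathrm{mix}}\le C/\Lambda$, this pair belongs to $\mathcal P(s,L)$.

Put $f_0=g^{-1}(1)$, $\sigma=\ell_-'(f_0)=-\ell_+'(f_0)$ and $w_0=\ell_+''(f_0)+\ell_-''(f_0)$. Differentiating the identity in Assumption 1 shows that $\theta:=\sigma/w_0=1/g'(f_0)>0$. Hence, uniformly on $\mathbb T^d$,
$$f^*=f_0+\theta(p-1)+O(a^2).\tag{11}$$
Let $h^\circ=(\Lambda/R,\dots,\Lambda/R)$, and let $\eta=\sqrt{\Lambda/n}$. Then
$$\tau_{h^\circ}\ge\Lambda^\Gamma a,\qquad\eta+a^2\le n^{-c}a.\tag{12}$$
The sampling noise is the signed measure $\zeta=\widehat P_+-\widehat P_--(p-1)\,dx$.

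**Lemma 7.** *With probability at least $1-n^{-2}$, the following hold.*

- *(a) $|\zeta[\pm Re_j]|\le C\eta$ for all $j$.*
- *(b) $\|\kappa_h*\zeta\|_1\ge c\tau_h-C\eta$ for all $h\in\mathcal D_n\cup\{h^\circ\}$.*
- *(c) $\widehat P_\pm(Q)\le4|Q|+C\Lambda/n$ for every cell $Q$ of every dyadic grid with $|Q|\ge n^{-2}$.*

*Proof.* Parts (a) and (c) follow from Hoeffding's and Bernstein's inequalities with a union bound.

For (b), we use $\|\kappa_h\|_1=1$, $\|\kappa_h\|_\infty\le C/v_h$ and $\|\kappa_h\|_2^2\ge c/v_h$. The claim is trivial unless $v_h$ is below a small constant. In that case $X=(\kappa_h*\zeta)(x)$ satisfies
$$\mathbb EX^2\ge\frac{\|\kappa_h\|_2^2-1}{n}\ge c\tau_h^2,\qquad\mathbb EX^4\le C(\tau_h^4+\tau_h^6)\le C\tau_h^4 .$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\tau_h$. Changing one observation changes $\|\kappa_h*\zeta\|_1$ by at most $2/n$. McDiarmid's inequality and a union bound finish the proof. ∎

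We work on this event in both parts.

### B.1 Single models

The function $v\mapsto p(x)\ell_+(v)+q(x)\ell_-(v)$ is convex. Its second derivative is at least $c$ within distance one of its minimizer $f^*(x)$. Hence
$$\mathcal E(f)\ge c\int\min\{|f-f^*|^2,|f-f^*|\}\,dx,\qquad\text{so}\qquad\|f-f^*\|_1\le C\big(\mathcal E(f)^{1/2}+\mathcal E(f)\big).$$
It therefore suffices to rule out
$$\|f-f^*\|_1\le\theta a/5\tag{13}$$
for $f=\widehat f_{h,\lambda}$, with arbitrary $h$ and $\lambda\ge n^{-A}$. Assume (13) and put $u=f-f_0$. By (11),
$$\|u\|_1\le Ca,\qquad|u[Re_j]|\ge\theta a/4\quad\text{for all }j.\tag{14}$$

*Step 1: the residuals.* Let $r=-\sum_\pm\ell_\pm'(f)\widehat P_\pm$, so that $\lambda f=\kappa_h*r$. Define
$$\Delta=\sum_\pm\int|\ell_\pm'(f)-\ell_\pm'(f_0)|\,d\widehat P_\pm,\qquad\|u\|_{\mathrm{emp}}=\sum_\pm\int|u|\,d\widehat P_\pm .$$
Then $\|r-\sigma(\widehat P_+-\widehat P_-)\|_{\mathrm{TV}}\le\Delta$, and in particular $|r[0]|\le\Delta$. The functions $f$ and $u$ have the same Fourier coefficients at all nonzero frequencies, so
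$$\int u\,dr=\lambda\langle f,u\rangle_{\mathcal H_h}\ge\lambda f[0]u[0]=r[0]u[0]\ge-Ca\Delta .$$
By smoothness when $|u|\le1$, and by monotonicity of $\ell_\pm'$ when $|u|>1$,
$$|\ell_\pm'(f)-\ell_\pm'(f_0)|\le C|u|+\big(\ell_\pm'(f)-\ell_\pm'(f_0)\big)u .$$
Integration gives $\Delta\le C\|u\|_{\mathrm{emp}}-\int u\,dr\le C\|u\|_{\mathrm{emp}}+Ca\Delta$. Therefore
$$\Delta\le C\|u\|_{\mathrm{emp}}.\tag{15}$$

*Step 2: very narrow kernels are impossible.* Let $\bar h_j=\min\{h_j,1\}$, $\bar v=\prod_j\bar h_j$ and $Y=n^A/\bar v$. We have $\kappa_h(0)\le C/\bar v$. Comparing the objective (2) at $f$ and at $0$, and using convexity, gives
$$\lambda\|f\|_{\mathcal H_h}^2\le C\|f\|_\infty\le C\bar v^{-1/2}\|f\|_{\mathcal H_h}.$$
Thus $\|f\|_{\mathcal H_h}$ and $\|f\|_\infty$ are at most $CY$. By (15), so is $\|r\|_{\mathrm{TV}}$.

Suppose that $\bar v\le1/(n\Lambda^{d+1})$, and put $t=\log Y$. Let $\Omega$ be the union of the boxes with half-sides $th_j$ around the training points. Since $\bar v\log^d(n^A/\bar v)$ increases with $\bar v$ in this range,
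$$|\Omega|\le2n(2t)^d\bar v\le C/\Lambda .$$
Outside $\Omega$, the kernel centred at any training point is at most $C\bar v^{-1}e^{-t^2/8}$. Hence $|f|\le CY^2e^{-t^2/8}\le1/n$ there.

By (11), we have $\|f^*\|_1\ge|f^*[Re_1]|\ge\theta a/2-Ca^2$. We also have $\|f^*\|_\infty\le C\|f^*\|_1$, whether or not $f_0=0$. It follows that
$$\|f-f^*\|_1\ge(1-C/\Lambda)\|f^*\|_1-1/n\ge\theta a/3,$$
which contradicts (13). Thus $\bar v>1/(n\Lambda^{d+1})$, and $Y\le n^{A+2}$.

*Step 3: the empirical norm is small.* Choose dyadic $h_j'\in(\bar h_j/(2\Lambda),\bar h_j/\Lambda]$. Fix a smooth, even, compactly supported function $0\le\chi_0\le1$ that equals one on $[-1,1]^d$. Define $V$ by $V[\omega]=\chi_0(h'\omega)$. If $V[\omega]\ne1$, then $|h\omega|>\Lambda$. By the Cauchy–Schwarz inequality,
$$\|u-V*u\|_\infty\le\|f\|_{\mathcal H_h}\Big(\sum_{|h\omega|>\Lambda}e^{-|h\omega|^2}\Big)^{1/2}\le CY\bar v^{-1/2}e^{-\Lambda^2/4}\le1/n .$$
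The cells $Q$ with sides $h_j'$ have volume at least $1/(n\Lambda^C)$. Lemma 7(c) therefore gives $\widehat P_\pm(Q)\le\Lambda^C|Q|$. Since $V$ is a periodized Schwartz function at the scale of these cells,
$$\sup_x\int|V(x'-x)|\,\widehat P_\pm(dx')\le\Lambda^C .$$
Hence $\|u\|_{\mathrm{emp}}\le\Lambda^C\|u\|_1+2/n$. With (14) and (15), this gives
$$\|r-\sigma\zeta\|_{\mathrm{TV}}\le\Lambda^Ca,\qquad|r[0]|\le\Lambda^Ca.\tag{16}$$

*Step 4: the contradiction.* The optimality condition gives $\lambda e^{h_j^2R^2}u[Re_j]=r[Re_j]$. By (14), (16) and Lemma 7(a), we obtain $\lambda e^{h_j^2R^2}\le\Lambda^C$ for every $j$. Thus $\lambda\le\Lambda^C$. Since $\lambda\ge n^{-A}$, we also get $h_j^2R^2\le(A+1)\Lambda$, and so $h_j<h_j^\circ$.

Consequently $\kappa_{h^\circ}=\kappa_{h''}*\kappa_h$ for some bandwidth vector $h''$, and
$$\|\kappa_{h^\circ}*r-r[0]\|_1=\lambda\,\|\kappa_{h''}*(u-u[0])\|_1\le2\lambda\|u\|_1\le\Lambda^Ca .$$
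By (16), $\|\kappa_{h^\circ}*\zeta\|_1\le\Lambda^{C_1}a$, where $C_1$ does not depend on $\Gamma$. On the other hand, Lemma 7(b) and (12) give $\|\kappa_{h^\circ}*\zeta\|_1\ge c\Lambda^\Gamma a$. For $\Gamma=C_1+1$ this is a contradiction. Hence $\mathcal E(f)\ge ca^2$, which proves part 1. ∎

### B.2 Convex combinations

Now $\lambda=1/n$. Let $\varepsilon\in[\frac12\Lambda^{-\Gamma'},\Lambda^{-\Gamma'}]$ be dyadic, where $\Gamma'\ge\Gamma_0$ is chosen below. We apply Lemma 2 with $\mu_\pm=\widehat P_\pm$ and with both reference densities equal to $1$.

Condition (7) is trivial. Condition (8) follows from Lemma 3 and $\|p-1\|_\infty\le\varepsilon/2$. The reference solution is a constant $f_0+O(1/n)$, and the reference curvature is $w_0$. Lemma 3 with $\varphi_\pm=1$ gives $\delta\le\Lambda^C(a+\tau_h)$. Outside a further event of probability at most $Kn^{-3}$, all $h\in\mathcal D_n$ therefore satisfy, in the supremum norm,
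$$\widehat f_h=f_0+\theta\,\Phi_h(p-1+\zeta)+O\big(\Lambda^C\varepsilon(a+\tau_h)\big),\qquad\|\widehat f_h-f_0\|_\infty\le\Lambda^C(a+\tau_h)=o(1).\tag{17}$$
Here $\Phi_h$ is the Fourier multiplier with symbol
$$\phi_h(\omega)=\frac{w_0}{w_0+\lambda e^{|h\omega|^2}},\qquad c\,e^{-|h\omega|^2}\le\phi_h(\omega)\le1 .$$

Fix a probability vector $\pi$. Let $\Phi$, $\phi$ and $\bar\tau$ be the $\pi$-averages of $\Phi_h$, $\phi_h$ and $\tau_h$. By Taylor's formula, the two functions $f$ in part 2 differ by $O\big(\sum_h\pi_h\|\widehat f_h-f_0\|_\infty^2\big)$. Moreover, $a+\tau_h\le\varepsilon$ on $\mathcal D_n$. By (11) and (17), both functions satisfy
$$f-f^*=\theta X+O\big(\Lambda^C\varepsilon(a+\bar\tau)\big),\qquad X=(\Phi-\mathrm{Id})(p-1)+\Phi\zeta.\tag{18}$$

We bound $\|X\|_2$ from below in two ways. First consider the frequencies other than $\pm Re_j$. Because the weights are nonnegative, $\phi\ge\pi_h\phi_h$ for every $h$. Parseval's identity and Lemma 7(a,b) give
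$$\|X\|_2\ge c\max_h\pi_h\big(\|\kappa_h*\zeta\|_2-C\eta\big)\ge c\bar\tau/K-C\eta.\tag{19}$$
Second, the frequency $Re_j$ gives
$$\|X\|_2\ge\big(1-\phi(Re_j)\big)\,a/2-C\eta.\tag{20}$$

Suppose that the bandwidths with $h_j\le h_j^\circ$ for all $j$ carry at least half of the weight. Then $\bar\tau\ge\tau_{h^\circ}/2\ge a/2$, and we use (19).

Otherwise, at least half of the weight lies on bandwidths with $h_jR>\Lambda$ for some $j$. For such a bandwidth and index, $\phi_h(Re_j)\le1/2$. Hence $\sum_j(1-\phi(Re_j))\ge1/4$, and we use (19) and (20) together.

In both cases, (12) gives $\|X\|_2\ge c(a+\bar\tau)/K$. Since $K\le C\Lambda^d$, a large $\Gamma'$ makes the remainder in (18) at most $\theta\|X\|_2/2$. Finally, $f$ is uniformly close to $f_0$, so
$$\mathcal E(f)\ge c\|f-f^*\|_2^2\ge c\,a^2/K^2 .$$
This proves part 2. ∎

## C Proofs of the Corollaries

*Proof of Corollary 1.* We use the convention that a Hölder function of order $s_0$ has $\lceil s_0\rceil-1$ derivatives, and that the highest ones are Hölder continuous with the remaining exponent. Put $s=s_0/d_0=k+\gamma$. By Lemma 4(a) and Theorem 1, it suffices to bound $\|\psi_S\|_{\mathrm{mix}}$.

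For $\mathbf a\in\{0,\dots,k\}^{S}$, the function $\varphi=\partial^{\mathbf a}\psi_S$ is bounded and Hölder of order $m\gamma$, for every $1\le m\le d_0$. Write $m\gamma=i+\gamma'$ with $i\in\mathbb N_0$ and $0<\gamma'\le1$. Consider differences in $m$ distinct coordinates, with increments ordered as $|t_1|\le\dots\le|t_m|$. Writing the first $i$ differences as integrals of derivatives gives
$$|\Delta_{j_1,t_1}\cdots\Delta_{j_m,t_m}\varphi|\le C|t_1|\cdots|t_i|\,|t_{i+1}|^{\gamma'}\le C\prod_{l=1}^m|t_l|^\gamma .$$
The last step is Chebyshev's sum inequality. It applies because the exponents $(1,\dots,1,\gamma',0,\dots,0)$ are nonincreasing with mean $\gamma$, while $\log|t_l|$ is nondecreasing. ∎

*Proof of Corollary 2.* The preprocessed observations are independent, with densities
$$\widetilde p_\pm=\chi p_\pm+\Big(1-\int\chi p_\pm\Big)u_0\qquad\text{on }\mathbb T^d .$$
The cutoff is a smooth product and vanishes near the boundary of the cube. The product rules in the proof of Lemma 4(a) therefore bound $\|\widetilde p_\pm\|_{\mathrm{mix}}$.

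The coefficient of $u_0$ is at least $L^{-1}\int_{[0,1]^d}(1-\chi)>0$, and $\chi+u_0$ is positive everywhere on $\mathbb T^d$. Hence the densities $\widetilde p_\pm$ are bounded below, and Theorem 1 applies to them. They agree with $p_\pm$ on $X_0$, and the Bregman integrand is nonnegative. Restricting the integral to $X_0$ proves the claim. ∎
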